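# Exact Limits of Threshold Calibration in Adaptive Window Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive window selection forecasts a risk measure from the longest look-back window that passes a family of pairwise stability tests. We determine how much can be gained by calibrating the thresholds of these tests. We treat the mean and the pair of Value-at-Risk (VaR) and Expected Shortfall on a compact parameter set, with a quadratic growth condition at the VaR. The $T$ observations are independent, have a bounded moment of order $p\ge2$, and undergo at most $S\le T^{1-\delta}$ breaks. For nonrandom candidate windows whose spacing grows at most like a power smaller than one, we find the best worst-case regret up to constants. It is $S(T/S)^{1/p}$ for deterministic thresholds and $S(T/S)^{p/(3p-2)}$ for bootstrap-type thresholds. Under a second moment condition, neither kind improves on the rate of a rolling window. A sum of the two kinds attains $S\log^2T$, and no threshold computed from the unordered reference window does better, even for bounded data. The minimax regret over all forecasts is of order $S\log T$.

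## 1 Introduction

A forecast of Value-at-Risk (VaR) or Expected Shortfall (ES) requires a decision about how much of the past to use. A rolling window of length $m$ is misled for about $m$ periods after each structural break, and it pays an estimation cost of order $1/m$ in the remaining periods. With $S$ breaks in $T$ periods, balancing these costs gives a cumulative excess score, or regret, of order $\sqrt{ST}$.

Adaptive methods aim to do better. The stability-based adaptive window selection (SAWS) of Huang and Wang (2025) evaluates the estimate from each candidate window on all shorter reference windows. It keeps the longest candidate whose excess scores stay below deterministic thresholds. For strongly convex problems with sub-exponential noise, it is minimax optimal up to logarithmic factors. Li, Lyu and Wang (2026) obtain the thresholds by resampling the reference window, and call the result bootstrap-based adaptive window selection (BAWS). They justify a single comparison asymptotically, covering the joint VaR–ES score under a second moment condition. For the mean, they also show that a window with a fixed share of pre-break data is eventually rejected. Their simulations report regret, but their theory does not bound it.

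We ask how small the regret can be made by any choice of thresholds. In the model of Section 2, with independent data, $p\ge2$ bounded moments and $S\le T^{1-\delta}$, the answer is the same for the mean and for (VaR, ES).

| Procedures | Best worst-case regret, up to constants |
|---|---|
| Bootstrap-type thresholds | $S(T/S)^{p/(3p-2)}$ |
| Deterministic thresholds | $S(T/S)^{1/p}$ |
| All thresholds computed from the unordered reference window | $S\log^2T$ |
| All forecasts | $S\log T$ |

The first three rows refer to candidate windows that satisfy the spacing condition (G) below. The first two lower bounds hold more generally.

The table has three consequences. First, for $p=2$, no tuning of BAWS or of deterministic thresholds improves on the worst-case rate of a rolling window. For BAWS the exponent exceeds $1/3$ however many moments are bounded. Second, the two kinds of threshold fail for opposite reasons, and adding them removes the polynomial loss. Third, a further logarithmic loss remains that no calibration in the third row can remove. The longest admissible window retains as much pre-break data as the tests tolerate, even long after the break is evident.

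The pairwise comparisons go back to Lepskii (1991), and were used for nonstationary data by Spokoiny (2009) and Mazzetto and Upfal (2023). Han, Huang and Wang (2024) combine an empirical variance with a deterministic term to select windows for bounded losses. That is the closest precedent for our summed threshold. We show that this form needs only two moments, that neither part suffices alone, and that its rate is optimal in its class.

Gafni, Iyengar and Zeevi (2026) track a mean in sub-Gaussian noise. They prove an upper bound of order $S\log T$ for a restart rule and a lower bound of order $S\log(T/S)$. Our last row adapts their scheme to finite variance and to (VaR, ES), and serves as the benchmark for the other three. Detection delays under heavy tails are studied by Sankararaman and Narayanaswamy (2023) and Tang et al. (2026). Laws with a rare large value are a classical obstruction to inference on means (Bahadur and Savage, 1956; Catoni, 2012), and we use them for the first two rows. To our knowledge, the exact rates in the first three rows are new.

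Section 2 describes the model and the threshold classes. Section 3 gives their exact rates, and Section 4 treats unrestricted forecasts. Section 5 concludes. The longer proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem setup

Fix $\alpha,\delta\in(0,1)$, $p\in[2,\infty)$ and $\kappa\in(0,\alpha/8]$. We consider two scores $\ell(x,\theta)$.

- **Mean.** Here $\theta=e\in\Theta=[-1,1]$ and $\ell(x,e)=(x-e)^2$. We put $a=1$ and $y(x,v)=x$, and ignore the coordinate $v$ wherever it appears.
- **(VaR, ES).** Here $\theta=(v,e)\in\Theta=[-1,1]^2$, $a=1-\alpha$, $y(x,v)=v+(x-v)_+/a$, and
$$\ell(x,v,e)=a\{y(x,v)-x\}+G_2(e)\{e-y(x,v)\}-\mathcal G_2(e),$$
with $G_2(e)=-1/(1+\exp e)$ and $\mathcal G_2'=G_2$. This is a rearrangement of the Fissler and Ziegel (2016) score used by Li et al. (2026).

Let $U(v)=\mathbb E\,y(X,v)$. The target $\theta^*$ is $e^*=\mathbb EX$ in the first case and $(v^*,e^*)=(\mathrm{VaR}_\alpha(X),\mathrm{ES}_\alpha(X))$ in the second. In both cases $e^*=U(v^*)=\min U$ (Rockafellar and Uryasev, 2002). We allow all laws that satisfy the following conditions.

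- *(C1) Moments.* $\mathbb E|X|^p\le1$ and $\theta^*\in\Theta$.
- *(C2) Growth, for the joint score only.* $U(v)-U(v^*)\ge\kappa(v-v^*)^2$ for $|v|\le1$.

An *environment* is a sequence of independent variables $X_t\sim P_t$, $1\le t\le T$, with such laws and with at most $S$ breaks. A break is a time $t$ with $P_t\ne P_{t-1}$. A forecast $\hat\theta_t\in\Theta$ may use $X_1,\dots,X_{t-1}$ and external randomness. Put $F_t(\theta)=\mathbb E\,\ell(X_t,\theta)$ and $\mathcal E_t=F_t-\min_\Theta F_t$. The worst-case regret is
$$R=\sup_{\text{environments}}\ \sum_{t=2}^T\mathbb E\,\mathcal E_t(\hat\theta_t).$$
Throughout, $1\le S\le T^{1-\delta}$, $n=T/S$ and $L=\log T$.

### 2.2 Threshold specifications

At time $t$, window $i$ consists of $X_{t-i},\dots,X_{t-1}$. Suppressing $t$, let $f_i$ be its average score, let $\hat\theta_{t,i}$ minimize $f_i$ on $\Theta$, and put $g_i=f_i-\min_\Theta f_i$. Ties are resolved by taking the smallest $v$.

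Let $\mathcal K_t\subseteq\{1,\dots,t-1\}$ be a nonempty candidate set, and let $\tau(t,i)\ge0$ be thresholds. A window $k\in\mathcal K_t$ is *admissible* if
$$g_i(\hat\theta_{t,k})\le\tau(t,i)\quad\text{for all }i\in\mathcal K_t\text{ with }i<k.$$
A *stability rule* selects the largest admissible window $\hat k_t$ and forecasts $\hat\theta_t=\hat\theta_{t,\hat k_t}$. We study three classes of thresholds, all of which may be tuned to $T$, $S$ and $p$.

- *(T1) Deterministic.* The thresholds are nonrandom.
- *(T2) Bootstrap-type.* There is a nonrandom function $\chi$, with $\chi(\rho)\to0$ as $\rho\downarrow0$, such that $\tau(t,i)\le\chi(\rho)$ whenever window $i$ lies in a subinterval of $[-1,1]$ of length $\rho$. Subject to this, the threshold may depend on the whole past, on $k$ and on external randomness.
- *(T3) Symmetric.* The conditional law of $\tau(t,i)$ given the data depends only on $t$, $i$ and the unordered sample in window $i$.

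If a window lies in a subinterval of $[-1,1]$ of length $\rho$, so does each coordinate of any estimate computed from a resample. Every bootstrap excess score is then $O(\rho)$. Thus (T2) contains the BAWS threshold for every level, number of replications and block length. It also contains the Bonferroni version and all nonrandom multiples. Class (T3) contains (T1), the i.i.d. bootstrap thresholds, and their sums.

For fixed $D\ge1$ and $\gamma\in(1/2,1)$, we use the following condition on the candidates.

- *(G) Spacing.* Each $\mathcal K_t$ is nonrandom, and its consecutive elements $k<k'$ satisfy $k'-k\le Dk^\gamma$.

The smallest and largest candidates are unrestricted. The full grid satisfies (G), and so does the fixed grid of Li et al. (2026), whose increments are at most 100.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\alpha,\delta,p,\kappa,D,\gamma$. All results hold for both scores, once $T$ exceeds such a constant.

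## 3 Theoretical limits for the thresholds

### 3.1 Exact rates

**Theorem 1.** *Among stability rules that satisfy (G),*
$$\inf_{\rm(T1)}R\asymp S\,n^{1/p},\qquad \inf_{\rm(T2)}R\asymp S\,n^{p/(3p-2)},\qquad \inf_{\rm(T3)}R\asymp S\log^2T.$$
*The lower bound for (T1) holds for arbitrary nonrandom candidate sets. The lower bound for (T2) holds for arbitrary, possibly data-dependent, candidate sets with a nonrandom minimum. The lower bound for (T3) holds even if all laws are supported on $[-1,1]$.*

The bound for (T2) therefore covers the dynamic candidate sets of BAWS. Every law used in the lower bounds has a positive continuous density near its VaR, as Li et al. (2026) require. These laws vary with $T$, so there is no conflict with their asymptotics for a fixed law.

**Corollary 1.** *Let $p=2$. Every rule covered by the first two lower bounds has $R\ge c\sqrt{ST}$. The rolling window of length $\lceil\sqrt n\rceil$ has $R\le C\sqrt{ST}$.*

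The upper bounds in Theorem 1 come from explicit thresholds. Let $s_i^2$ be the empirical variance of window $i$, with divisor $i$, and let $\mathrm{rg}_i$ be its range.

**Theorem 2.** *Let $\mathcal K_t=\{\min(m,t-1),\dots,t-1\}$ and let $A$ be a sufficiently large constant. The following choices belong to (T1), (T2) and (T3), respectively, and attain the rates in Theorem 1:*
$$
\begin{aligned}
\tau^{(1)}(t,i)&=A\Big(\frac Li+\frac{m^2}{i^2}\Big),& m&=\lceil n^{1/p}\rceil;\\
\tau^{(2)}(t,i)&=A\Big(\frac{Ls_i^2}{i}+\min\Big\{\frac Li,\mathrm{rg}_i\Big\}\Big),& m&=\lceil n^{p/(3p-2)}\rceil;\\
\tau^{(3)}(t,i)&=A\Big(\frac Li+\frac{Ls_i^2}{i}\Big),& m&=\lceil4096L\rceil.
\end{aligned}
$$
*For the mean, the minimum in $\tau^{(2)}$ can be omitted. The bounds also hold for any threshold between the displayed one and a fixed multiple of it.*

The third choice uses neither $S$ nor $p$. The term $s_i^2/i$ is equivalent to the exact BAWS threshold for the unconstrained mean at the customary level $0.9$.

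**Proposition 1.** *Let $\bar X_i$ be the mean of window $i$ and $\bar X_i^*$ the mean of an i.i.d. resample of size $i$. For every sample, the conditional $0.9$-quantile of $(\bar X_i^*-\bar X_i)^2$ lies in $[s_i^2/(3i),\,10s_i^2/i]$.*

*Proof.* Assume $s_i>0$ and put $V=(\bar X_i^*-\bar X_i)^2$. Its conditional mean is $s_i^2/i$. The fourth central moment of the sample is at most $is_i^4$, so the conditional second moment of $V$ is at most $4s_i^4/i^2$. By the Paley–Zygmund inequality, $V>s_i^2/(3i)$ with conditional probability at least $1/9>0.1$. Markov's inequality gives the upper bound. ∎

For the mean, the best rate in (T2) is thus attained by BAWS with a suitable minimum window and a logarithmically inflated threshold. Adding the deterministic term $AL/i$ and shortening the minimum window lowers the rate to $S\log^2T$.

### 3.2 An illustration: single structural break

We explain the rates informally for $S=1$. Suppose that a rule can react to a large break within $m$ periods.

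A deterministic threshold then mistakes one loss of order $m$ for a break. Such losses may occur with probability of order $m^{-p}$, and each distorts about $m$ forecasts. The regret is of order $m+Tm^{1-p}$.

A bootstrap threshold grows when a large loss enters the reference window, but it collapses in a quiet spell. Losses of size $m^{1/p}$ may occur with probability of order $1/m$. A constant fraction of the shortest windows contain none, and the forecast is then too low by about $m^{1/p-1}$. The regret is of order $m+Tm^{2/p-2}$. With four moments, the two optimized rates are $T^{1/4}$ and $T^{2/5}$.

The summed threshold guards against both events. However, to avoid frequent false alarms, a reference window of length $r$ must tolerate discrepancies of order $\sqrt{(\log r)/r}$. At $r$ periods after a break, the longest admissible window absorbs old data until its bias reaches this size. Summing the squared bias over a polynomial range of $r$ gives $\log^2T$.

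## 4 Window selection by restarts

We now show that the last logarithm can be avoided by a different selection rule. For a signed measure $\mu$, put
$$\|\mu\|=\Big|\int y(x,0)\,\mu(dx)\Big|+\sup_v|\mu((-\infty,v])|.$$
Let $\tilde P_{t,i}$ be the empirical law of window $i$ after its observations are clipped to $[-\sqrt{i/L},\sqrt{i/L}]$.

The *restart rule* keeps a starting time $t_0$, initially 1. At each time $t\ge2$ it checks whether
$$\|\tilde P_{t,i}-\tilde P_{t,t-t_0}\|\le2A\sqrt{L/i}\quad\text{for all }i\le t-t_0.$$
If so, it selects $\hat k_t=t-t_0$. Otherwise it selects $\hat k_t=1$ and resets $t_0=t$. The forecast is the ordinary minimizer $\hat\theta_{t,\hat k_t}$, computed from unclipped data. The use of restarts follows Gafni et al. (2026).

**Theorem 3.** *Over all forecasts, $\inf R\asymp S\log T$. The restart rule attains this rate when $A$ is a sufficiently large constant.*

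## 5 Conclusion

Under moment conditions, deterministic and bootstrap-type thresholds each have polynomial worst-case regret. Their sum attains $S\log^2T$. On grids satisfying (G), this is the limit for symmetric thresholds, and it exceeds the minimax rate by one logarithm.

The lower bounds carry over to any model of dependent data that contains our environments. The upper bounds are proved only for independent data, with a known horizon and moment bound. The $\log^2T$ lower bound does not cover geometric or data-dependent grids, and the bound for (T1) does not cover the caching variant of SAWS. We have not treated VaR on its own.

# Supplementary Material

## A Additional theoretical results and proofs

### A.1 Properties of the scores

Let $U_i(v)$ be the average of $y(\cdot,v)$ over window $i$. It is convex, $(1/a)$-Lipschitz, and at least $\bar X_i$. Put $\omega=2$ for the mean. For the joint score, put $\omega=G_2'$ and $w=a-G_2$. On $[-1,1]$ we have $1/6\le\omega\le2$ and $a<w<2$. Direct calculation gives
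$$\partial_ef_i(v,e)=\omega(e)\{e-U_i(v)\},\qquad f_i(v,e)-f_i(v',e)=w(e)\{U_i(v)-U_i(v')\}.\tag{1}$$
Writing $\hat\theta_{t,i}=(\hat v_{t,i},\hat e_{t,i})$, we see that $\hat v_{t,i}$ minimizes $U_i$ on $[-1,1]$, and that $\hat e_{t,i}$ is the projection of $U_i(\hat v_{t,i})$ onto $[-1,1]$. We write $\hat e_t$ for the $e$-coordinate of the forecast.

The population version of (1), together with (C2), gives
$$c|\theta-\theta_t^*|^2\le\mathcal E_t(\theta)\le C,\qquad\theta\in\Theta.\tag{2}$$
If window $i$ lies in $[-1,1]$, then $f_i$ is $C$-Lipschitz on $\Theta$, and $\hat e_{t,i}$ is the empirical mean or ES.

Our lower bounds use the laws
$$Q(q,M)=(1-q)\,\mathrm{Unif}[-\rho,0]+q\,\delta_M,\qquad0<\rho\le1/16,\quad M\ge1,$$
where $\delta_M$ is the point mass at $M$.

**Lemma 1.** *If $q\le a/2$, $qM\le a$ and $qM^p\le1/2$, then $Q(q,M)$ satisfies (C1) and (C2), with $v^*\in(-\rho,0)$ and $qM/a-\rho\le e^*\le qM/a$. The law $\mathrm{Unif}[7/16,1/2]$ also satisfies (C1) and (C2).*

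*If window $j$ consists of $N_j$ ones and $j-N_j$ points of $[-\rho,0]$, then*
$$|\hat e_{t,j}-\min\{1,N_j/(aj)\}|\le\rho,$$
*and $\hat v_{t,j}\in[-\rho,0]$ whenever $N_j<aj$.*

*Proof.* The moment bound and the locations of the quantiles are immediate. The mean and ES are monotone and translation equivariant. Moving all mass in $[-\rho,0]$ to zero therefore raises them by at most $\rho$, which proves the statements on $e^*$ and $\hat e_{t,j}$.

For (C2), we have $U'(v)=\{\mathbb P(X\le v)-\alpha\}/a$ almost everywhere. The uniform part has density at least one, so for $|v|\le1$,
$$|\mathbb P(X\le v)-\alpha|\ge\min\{|v-v^*|,a/2,\alpha\}\ge\alpha a|v-v^*|/4.$$
Integration gives (C2) with constant $\alpha/8$. The same calculation applies to $\mathrm{Unif}[7/16,1/2]$. ∎

### A.2 Environments with short episodes

We average over break locations, as is usual in switching problems; see Garivier and Moulines (2011). Fix a base law, an episode law and an integer $\lambda\le n/2$. Put $N=\lceil S/2\rceil$ and $n'=\lceil T/N\rceil\in[n,3n]$.

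Draw $\phi$ uniformly from $\{1,\dots,n'\}$, and start episodes at the times $\phi+jn'$, $0\le j<N$. Each episode lasts $\lambda$ periods, except that the last one never ends. Observations follow the episode law during episodes and the base law otherwise. There are at most $2N-1\le S$ breaks.

Each time in $\{1,\dots,T\}$ starts an episode for exactly one value of $\phi$. For $0\le r<\min(\lambda,t)$, let $\mathbb P_{t,r}$ be the environment in which an episode starts at $t-r$. Averaging over $\phi$ gives
$$R\ge\frac1{3n}\sum_{r<\lambda}\ \sum_{t>\max(r,1)}\mathbb E_{t,r}\,\mathcal E_t(\hat\theta_t).\tag{3}$$
Under $\mathbb P_{t,r}$, a window of length $j>r$ contains between $(j-r)/2$ and $j-r$ base observations.

**Lemma 2.** *Let $2\le m\le n$. Suppose that, on a nonrandom set of at least $T/3$ times $t$, we have $\hat k_t\ge m$ whenever all past observations lie in $[-1,1]$. Then $R\ge cSm$.*

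*Proof.* Take $\lambda=\lfloor m/2\rfloor$, base law $\mathrm{Unif}[7/16,1/2]$ and episode law $\mathrm{Unif}[-1/16,0]$. At the given times and for $r<\lambda$, at least a quarter of the selected window comes from the base law. Its average is at least $1/16$, so $\hat e_t\ge1/16$, whereas $e_t^*\le0$. Apply (2) and (3). ∎

### A.3 Proof of the lower bounds in Theorem 1

**Deterministic thresholds.** By Section A.1, there is a constant $\Lambda$ with two properties:

1. $g_i\le\Lambda$ on $\Theta$ whenever window $i$ lies in $[-1,1]$;
2. $g_i(v,\hat e_{t,i})\le\Lambda$ for all data and all $|v|\le1$.

Let $\nu_t$ be the smallest candidate $i$ with $\tau(t,i)<\Lambda$, or the largest candidate if there is none. By property 1, $\hat k_t\ge\nu_t$ whenever the past lies in $[-1,1]$.

Fix $z\in\{1,2,4,\dots\}$. Consider i.i.d. data from $Q(q,M)$ with $M=(24\Lambda+4)z$, $q=aM^{-p}/4$ and $\rho=1/16$. Then $e^*\le1/4$. Let $t$ satisfy $z\le\nu_t<2z$. With probability at least $q\nu_t/2\ge cz^{1-p}$, window $\nu_t$ contains the value $M$. We work on this event.

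Any window $i\le\nu_t$ that contains $M$ has $U_i\ge\bar X_i\ge12\Lambda+1$, and hence $\hat e_{t,i}=1$. Any other window $i\le\nu_t$ lies in $[-1,1]$. Properties 1 and 2 show that $\nu_t$ is admissible.

If a longer candidate exists, then $\tau(t,\nu_t)<\Lambda$. For $e\le1/2$, (1) gives
$$g_{\nu_t}(v,e)\ge\int_e^1\omega(x)\{U_{\nu_t}(v)-x\}\,dx\ge\Lambda.$$
Thus $\hat e_t>1/2$, whether $\hat k_t=\nu_t$ or $\hat k_t>\nu_t$. By (2), $\mathcal E_t(\hat\theta_t)\ge c$. It follows that
$$\#\{t:z\le\nu_t<2z\}\le CRz^{p-1}.$$

Put $m=\lceil n^{1/p}\rceil$ and sum over $z<m$ to obtain $\#\{t:\nu_t<m\}\le CRm^{p-1}$. If this count is at least $T/2$, then $R\ge cTm^{1-p}$. Otherwise Lemma 2 gives $R\ge cSm$. Both bounds are of order $Sn^{1/p}$. ∎

**Bootstrap-type thresholds.** Put $m=\lceil n^{p/(3p-2)}\rceil$ and $m_t=\min\mathcal K_t$. If $m_t\le m$ at fewer than $T/2$ times, Lemma 2 gives the result.

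Otherwise take i.i.d. data from $Q(q,M)$ with $q=1/(2m)$ and $M=m^{1/p}$. Choose $\rho$ so small that $\rho+\sqrt{12\chi(\rho)}\le qM/2$.

Suppose $m_t\le m$. With probability at least $1/2$, window $m_t$ lies in $[-\rho,0]$. On this event, (1) and admissibility give
$$(\hat e_t-\hat e_{t,m_t})^2/12\le g_{m_t}(\hat\theta_t)\le\chi(\rho).$$
Since $\hat e_{t,m_t}\le0$ and $e^*\ge qM-\rho$, we obtain $e^*-\hat e_t\ge qM/2$. Hence $R\ge cTm^{2/p-2}$, which is of order $Sn^{p/(3p-2)}$. ∎

**Symmetric thresholds.** In this part, $R$ is the supremum over environments supported on $[-1,1]$. We may assume $R\le SL^2$, and hence $R\le T^{1-\delta/2}$. For a constant $\eta>0$ chosen in Step 2, put
$$\lambda=\lfloor T^\eta\rfloor,\quad\varepsilon=\lambda^{-3},\quad\rho=\lambda^{-4},\quad q_0=a/4,\quad\Delta=\lambda^{1/2-\gamma}.$$
Use Section A.2 with episode law $Q(q_0,1)$ and base law $Q(q_0+\Delta,1)$. Fix an integer $r\in[\lambda^\gamma,\lambda)$ and put
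$$h=\sqrt{(\log r)/r},\qquad u=\lceil8rh/\Delta\rceil.$$
We have $h/\Delta\le\lambda^{(\gamma-1)/2}\sqrt{\log\lambda}$ and $rh/\Delta\ge r^\gamma\sqrt{\log r}$. Thus, for large $T$ and uniformly in $r$,
$$h\ge\lambda^{-1/2},\qquad D(2r)^\gamma\le u\le\min\{r/2,\ 8.5\,rh/\Delta\}.\tag{4}$$
We show that the excess score $r$ periods into an episode is usually at least of order $h^2$.

*Step 1: small regret forces tolerant thresholds.* Choose
$$q_-\in[q_0-h,q_0],\qquad q_+\in[q_0+19h,q_0+20h],$$
each at distance at least $\varepsilon$ from every fraction with denominator at most $2\lambda$. This is possible because the excluded subset of $[0,1]$ has length at most $18\lambda^2\varepsilon<h$. Both numbers lie in $[a/8,a/2]$.

For $q\in\{q_-,q_+\}$, let $\mathbb P_q$ be the i.i.d. environment with law $Q(q,1)$, and put $\theta_q=(0,q/a)$. For $i\in\mathcal K_t$ with $i\le r+2u$, define
$$B_{t,i}(q)=\{\tau(t,i)<g_i(\theta_q)-\varepsilon\},$$
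and let $B_t(q)$ be the union of these events over $i$.

Work under $\mathbb P_q$. If $\hat k_t\le2r$, then Lemma 1 and the choice of $q$ give $|\hat e_t-e^*|\ge\varepsilon-2\rho$. If $\hat k_t>2r$ and $B_{t,i}(q)$ occurs, then $g_i(\hat\theta_t)<g_i(\theta_q)-\varepsilon$. The Lipschitz property gives $|\hat\theta_t-\theta_q|\ge c\varepsilon$, while $|\theta_q-\theta^*|\le2\rho$. In both cases $\mathcal E_t(\hat\theta_t)\ge c\varepsilon^2$. Therefore
$$\#\{t:\max\mathcal K_t\le2r\}+\sum_t\mathbb P_q(B_t(q))\le C\lambda^6R.\tag{5}$$

*Step 2: the thresholds remain tolerant after a break.* Let $N_j$ be the number of ones in window $j$, and put $\mu_j=\mathbb E_{t,r}N_j/j$. The count of base observations in Section A.2, together with (4), gives
$$\mu_j\ge q_0+2h\quad(j\ge r+u),\qquad q_0\le\mu_j\le q_0+17h\quad(j\le r+2u).\tag{6}$$
Let $H_t$ be the event that
$$|N_j/j-\mu_j|\le\sqrt{(\log r)/\min(j,r)}\quad\text{for all }j<t.$$
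By Hoeffding's inequality,
$$\mathbb P_{t,r}(H_t^c)\le2/r+2\sum_{j>r}\exp(-2jh^2)\le3/r.$$

Fix $i\le r+2u$ in $\mathcal K_t$, and $q\in\{q_-,q_+\}$. On $H_t$, the count $N_i$ belongs to the set $\mathcal N$ of integers $j\in[0,i]$ with $|j/i-q|\le30\sqrt{(\log r)/i}$. We use the standard binomial bound
$$\mathbb P_q(N_i=j)\ge\frac{\exp\{-i\,\mathrm{KL}(j/i,q)\}}{i+1},\qquad\mathrm{KL}(x,q)\le\frac{(x-q)^2}{q(1-q)},$$
where KL is the Bernoulli relative entropy. It gives $\mathbb P_q(N_i=j)\ge\lambda^{-C_1}$ for $j\in\mathcal N$, with $C_1$ depending only on $a$.

Given $N_i=j$, the unordered window consists of $j$ ones and $i-j$ independent uniform variables on $[-\rho,0]$. This holds under both $\mathbb P_q$ and $\mathbb P_{t,r}$. By (T3), the conditional probability of $B_{t,i}(q)$ is the same under both. Hence
$$\mathbb P_{t,r}(H_t\cap B_{t,i}(q))\le\sum_{j\in\mathcal N}\mathbb P_q(B_{t,i}(q)\mid N_i=j)\le\lambda^{C_1}\mathbb P_q(B_t(q)).$$
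By (5), the sum of the left side over $i$, $q$ and $t$ is at most $C\lambda^{C_1+7}R$. Choose $\eta=\delta/\{4(C_1+7)\}$, so that this sum is $o(T)$ and $\lambda\le n/2$. With $H_t'=H_t\setminus(B_t(q_-)\cup B_t(q_+))$, we conclude that
$$\sum_{t:\,\max\mathcal K_t>2r}\mathbb P_{t,r}(H_t')\ge T/2.\tag{7}$$

*Step 3: a biased window is admissible.* Suppose that $\max\mathcal K_t>2r$ and that $H_t'$ occurs. Let $k$ be the smallest candidate with $k\ge r+u$. We claim that $k$ is admissible. This is automatic if $k=\min\mathcal K_t$.

Otherwise, (G) and (4) give $k\le r+2u$. By (6), $N_k/k\in[q_0+h,q_0+18h]$. Thus $e'=N_k/(ak)$ lies between $q_-/a$ and $q_+/a$, at distance at least $h$ from each. By Lemma 1, $|\hat\theta_{t,k}-(0,e')|\le2\rho$.

Fix a candidate $i<k$. By (1), moving $e$ a distance of at least $h$ away from $U_i(0)$ increases $g_i(0,e)$ by at least $h^2/12$. One of the points $q_\pm/a$ is reached from $e'$ by such a move. Therefore
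$$g_i(\hat\theta_{t,k})\le\max_\pm g_i(\theta_{q_\pm})-\frac{h^2}{12}+C\rho\le\tau(t,i)+\varepsilon-\frac{h^2}{12}+C\rho\le\tau(t,i).$$
This proves the claim.

It follows that $\hat k_t\ge r+u$. By (6) and the definition of $H_t$, the selected window has a fraction of ones of at least $q_0+h$. Lemma 1 gives $\hat e_t-e_t^*\ge h-\rho$, so $\mathcal E_t(\hat\theta_t)\ge ch^2$. Combining (3) and (7),
$$R\ge\frac{cT}{n}\sum_{\lambda^\gamma\le r<\lambda}\frac{\log r}{r}\ge cS\log^2T.\qquad∎$$

### A.4 Proofs of Theorem 2 and Corollary 1

We first record a standard bound. Let $d$ be the Kolmogorov distance between the empirical law of $i$ independent variables and their average law. Then
$$\mathbb Ed^2\le16/i,\qquad\mathbb P(d>4/\sqrt i+x)\le\exp(-2ix^2).\tag{8}$$
The first inequality follows by symmetrization and Doob's inequality, after sorting the sample. The second follows from the bounded differences inequality.

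Fix $t$ and abbreviate $\mathcal E=\mathcal E_t$. The quantities $U$ and $\theta^*$ refer to $P_t$. Let $d_i$ be the Kolmogorov distance between the empirical law of window $i$ and $P_t$. Let $\pi_i$ be the $P_t$-mass outside the closed convex hull of that window, and put $z_i=|U_i(v^*)-U(v^*)|$. The next lemma verifies a closeness property of the kind introduced by Huang and Wang (2025).

**Lemma 3.** *For a suitable constant $C_0$, put*
$$\psi_i=C_0\big(z_i^2+\min\{d_i^2,\pi_i^2+\mathrm{rg}_i\}\big),$$
*omitting the minimum for the mean. For every window and every $\theta\in\Theta$,*
$$\mathcal E(\theta)\le2g_i(\theta)+2\psi_i,\qquad g_i(\theta)\le\tfrac32\mathcal E(\theta)+2\psi_i.$$
*In particular, $\mathcal E(\hat\theta_{t,i})\le2\psi_i$.*

*Proof.* Let $\zeta=U_i-U$. For the joint score,
$$f_i(\theta)-f_i(\theta^*)-\mathcal E(\theta)=w(e)\{\zeta(v)-\zeta(v^*)\}+\{w(e)-w(e^*)\}\zeta(v^*).$$
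The second term is at most $z_i|e-e^*|/4$ in absolute value. For the mean, the whole left side has absolute value $2z_i|e-e^*|$.

In the joint case, $a\zeta'$ is the difference of the two distribution functions. Its absolute value is at most $d_i\le1$ everywhere, and at most $\pi_i$ outside the convex hull of the window. Thus
$$a|\zeta(v)-\zeta(v^*)|\le\min\{d_i|v-v^*|,\ \mathrm{rg}_i+\pi_i|v-v^*|\}.$$
Young's inequality and (2) now give
$$|f_i(\theta)-f_i(\theta^*)-\mathcal E(\theta)|\le\mathcal E(\theta)/2+\psi_i.$$
This implies $0\le f_i(\theta^*)-\min f_i\le\psi_i$, and both claims follow. ∎

Let $r_t$ be the number of observations before time $t$ in the current regime. False rejections can be frequent under (T2), so we need a bound that remains useful when they occur.

**Lemma 4.** *Use the candidate sets of Theorem 2, and suppose $r=r_t\ge m$. Write $\tau_i=\tau(t,i)$ and $b=\max_{m\le i\le r}(\psi_i-\tau_i/8)_+$. Then $\mathcal E(\hat\theta_t)\le3\tau_r+34b$.*

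*Proof.* Suppose that a window $k\le r$ is rejected by a window $i<k$. By Lemma 3,
$$\tau_i<3\psi_k+2\psi_i\le\tfrac38\tau_k+\tfrac14\tau_i+5b,$$
so $\tau_i\le\tau_k/2+7b$.

Start from $r$, and repeatedly replace the current window by one that rejects it. The lengths decrease, so the process ends at an admissible window $j\le r$. By induction, $\tau_j\le\tau_r+14b$. Since $\hat k_t\ge j$, we have $g_j(\hat\theta_t)\le\tau_j$. Lemma 3 gives
$$\mathcal E(\hat\theta_t)\le\tfrac94\tau_j+2b\le3\tau_r+34b.\qquad∎$$

The following deviation bound uses a truncation argument from the theory of self-normalized sums; see Griffin and Kuelbs (1989).

**Lemma 5.** *Let $Z_1,Z_2,\dots$ be i.i.d. and centered, with $\mathbb E|Z_1|^p\le1$. Let $\bar Z_i$ and $\hat\sigma_i^2$ be the empirical mean and variance of the first $i$ terms. Let $I$ be an integer and $1\le x\le I/256$. With probability at least $1-4\exp(-x/8)$,*
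$$|\bar Z_i|\le16\hat\sigma_i\sqrt{x/i}+2(x/I)^{1-1/p}\quad\text{for all }I\le i\le2I.$$

*Proof.* Choose $B\ge0$ with $\mathbb P(|Z_1|>B)\le x/I\le\mathbb P(|Z_1|\ge B)$. Let $Y_j$ be $Z_j$ clipped to $[-B,B]$, and put $\sigma^2=\mathbb EY_1^2$. Then $B^2x\le I\sigma^2$, and Hölder's inequality gives $|\mathbb EY_1|\le(x/I)^{1-1/p}$. Consider the events
$$\max_{i\le2I}\Big|\sum_{j\le i}(Y_j-\mathbb EY_j)\Big|\le4\sigma\sqrt{Ix},\qquad\sum_{j\le I}Y_j^2\ge\frac{I\sigma^2}2,\qquad\#\{j\le2I:|Z_j|>B\}\le4x.$$
The first fails with probability at most $2\exp(-x)$, by the maximal form of Bernstein's inequality. The other two fail with probability at most $\exp(-x/8)$ and $\exp(-2x/3)$, by the multiplicative Chernoff bounds. The first two events are certain if $B=0$.

Suppose all three hold, and put $V_i=\sum_{j\le i}Z_j^2$ for $I\le i\le2I$. Then $I\sigma^2\le2V_i$. By Cauchy–Schwarz, $\sum_{j\le i}|Z_j-Y_j|\le2\sqrt{xV_i}$. Hence
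$$|\bar Z_i|\le8\sqrt{xV_i}/i+(x/I)^{1-1/p}\le8\sqrt{x/i}\,(\hat\sigma_i+|\bar Z_i|)+(x/I)^{1-1/p}.$$
Since $8\sqrt{x/i}\le1/2$, the result follows. ∎

**Proof of Theorem 2.** Membership of the three classes is immediate. Each value of $r_t$ occurs at most $S+1$ times. Since $\mathbb Es_i^2\le1$, all three thresholds satisfy $\mathbb E\tau(t,r)\le C(L/r+m^2/r^2)$. Lemma 4 and (2) give
$$R\le C\big(Sm+SL^2+T\sup\mathbb E\min\{1,b\}\big),\tag{9}$$
where the supremum is over environments and times with $r_t\ge m$. Enlarging the thresholds by at most a fixed factor preserves (9) and can only decrease $b$. It suffices to bound $b$ for the displayed thresholds.

Fix such a time. The variables $Z_j=a\{y(X_{t-j},v^*)-e^*\}/2$, $j\le r_t$, satisfy the assumptions of Lemma 5, because $y$ is $(1/a)$-Lipschitz in $x$. Extend them to an infinite i.i.d. sequence. For $i\le r_t$ we have $z_i=2|\bar Z_i|/a$ and $\hat\sigma_i\le s_i$.

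By (8), outside an event of probability at most $1/T$, we have $d_i^2\le CL/i$ for all $i\le r_t$. The exceptional event contributes only $C$ to (9), and the pathwise bounds below are made outside it. The index $I$ ranges over those of $m,2m,4m,\dots$ that are at most $r_t$.

*Threshold $\tau^{(3)}$.* Apply Lemma 5 with exponent 2 and $x=16L$ to every $I$. With probability at least $1-4/T$, we obtain $z_i^2\le CL(1+s_i^2)/i$ for all $m\le i\le r_t$. Then $b=0$ for large $A$. Thus (9) gives $R\le CSL^2$.

*Threshold $\tau^{(2)}$.* The windows are nested, so $\pi_i\le\pi_m$ and
$$\min\{d_i^2,\pi_i^2+\mathrm{rg}_i\}\le\pi_m^2+C\min\{L/i,\mathrm{rg}_i\}.$$
For large $A$, it follows that $b\le C_0\pi_m^2+\sum_Ib_I$, where
$$b_I=\max_{I\le i\le\min(2I,r_t)}\big(C_0z_i^2-ALs_i^2/(8i)\big)_+.$$
The mass above the maximum of $m$ i.i.d. observations exceeds $x$ with probability at most $(1-x)^m$. The same holds for the mass below the minimum. Hence $\mathbb E\pi_m^2\le C/m^2$.

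For large $T$ we have $m\ge4096L$. For large $A$, Lemma 5 gives
$$\mathbb P\big(b_I>C(x/I)^{2-2/p}\big)\le4\exp(-x/8),\qquad1\le x\le16L.$$
Integration yields $\mathbb E\min\{1,b_I\}\le CI^{2/p-2}+4T^{-2}$. Summing over $I$ and using (9),
$$R\le C(Sm+SL^2+Tm^{2/p-2})\le CSn^{p/(3p-2)}.$$

*Threshold $\tau^{(1)}$.* Put $W_I=\max_{i\le2I}i|\bar Z_i|$. The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) gives
$$\mathbb P(i|\bar Z_i|\ge x)\le Cix^{-p}+2\exp(-cx^2/i),\qquad x>0.$$
Etemadi's inequality (Billingsley, 1995, Theorem 22.5) gives $\mathbb P(W_I\ge3x)\le3\max_{i\le2I}\mathbb P(i|\bar Z_i|\ge x)$. With $\xi_I=m+C_2\sqrt{IL}$ and $C_2$ large, we therefore have
$$\mathbb P(W_I>x)\le CIx^{-p}+CT^{-2},\qquad x\ge\xi_I.$$

If $W_I\le\xi_I$ and $A$ is large, then $\psi_i\le\tau_i/8$ for $I\le i\le\min(2I,r_t)$. Otherwise $(\psi_i-\tau_i/8)_+\le CW_I^2/I^2$ for these $i$. Thus
$$\min\{1,b\}\le C\sum_I\min\{1,W_I^2/I^2\}\,\mathbf 1\{W_I>\xi_I\}.$$
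For $p>2$, the expectation of the summand is
$$\int_0^1\mathbb P\big(W_I>\max\{\xi_I,I\sqrt x\}\big)\,dx\le C\xi_I^{2-p}/I+CT^{-2}\le Cm^{2-p}/I+CT^{-2}.$$
For $p=2$, it is at most $8/I$ by Doob's inequality. Summing over $I$ and using (9),
$$R\le C(Sm+SL^2+Tm^{1-p})\le CSn^{1/p}.$$
This proves Theorem 2 and completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 1 with $p=2$. For the rolling window $\hat k_t=\min(m,t-1)$, Lemma 3 and (8) give $\mathbb E\,\mathcal E_t(\hat\theta_t)\le2\mathbb E\psi_m\le C/m$ whenever $r_t\ge m$. Hence $R\le C(Sm+T/m)$. Take $m=\lceil\sqrt n\rceil$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* Let $\hat P_{t,i}$ be the empirical law of window $i$, and let $\bar P_{t,i}$ be the average of $P_{t-i},\dots,P_{t-1}$. Since $z_i\le|U_i(0)-U(0)|+d_i/a$, Lemma 3 gives
$$\mathcal E_t(\hat\theta_{t,i})\le C\|\hat P_{t,i}-\bar P_{t,i}\|^2+C\|\bar P_{t,i}-P_t\|^2.\tag{10}$$

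Clipping at $B=\sqrt{i/L}$ moves each law by at most $C/B$ in this norm, because $\mathbb EX_t^2\le1$. After clipping, the variables $y(X_t,0)$ are bounded by $B/a$ and have variance at most $a^{-2}$. Apply Bernstein's inequality, (8) and a union bound. For large $A$, with probability at least $1-1/T$,
$$\|\tilde P_{t,i}-\bar P_{t,i}\|\le A\sqrt{L/i}\quad\text{for all }1\le i<t\le T.\tag{11}$$
The complementary event contributes at most $C$ to the regret.

On (11), a restart at time $t$ requires a break strictly between the previous starting time and $t$. These intervals are disjoint, so there are at most $S$ restarts. The restart times contribute at most $CS$. At every other time,
$$\|\bar P_{t,i}-\bar P_{t,t-t_0}\|\le4A\sqrt{L/i}\quad\text{for all }i\le t-t_0.\tag{12}$$

Consider the first term of (10). Whether the $j$th starting time equals a given $t_0$ is determined by $X_1,\dots,X_{t_0-1}$. By independence and (8), each of the first $S+1$ starting times contributes in expectation at most
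$$C\max_{t_0}\sum_{k\le T-t_0}\mathbb E\|\hat P_{t_0+k,k}-\bar P_{t_0+k,k}\|^2\le C\sum_{k\le T}\frac1k\le CL.$$

At a time $t$ without a restart, the second term of (10) vanishes unless there is a break in $(t_0,t]$. In that case, assign $t$ to the last such break $t_1$. The times assigned to $t_1$ form an interval $t_1,\dots,t_1+J$ with a common starting time $t_0$. Put
$$j=t_1-t_0,\qquad H=\Big\|\sum_{l=t_0}^{t_1-1}(P_l-P_{t_1})\Big\|.$$
At time $t=t_1+r$ we have $\|\bar P_{t,t-t_0}-P_t\|=H/(j+r)$.

If $J=0$, the contribution is at most $C$. Otherwise put $r_0=\min(J,j)$, and apply (12) at time $t_1+r_0$ with $i=r_0$. This gives $H\le8Aj\sqrt{L/r_0}$, and so
$$\sum_{r=0}^J\frac{H^2}{(j+r)^2}\le\frac{2r_0H^2}{j^2}\le128A^2L.$$
Summing over breaks proves $R\le CSL$.

*Lower bound.* Use $S$ consecutive regimes of length at least $\lfloor n\rfloor$, with laws $Q(q,1)$ and $\rho=1/T$. Draw their parameters $q$ independently from a fixed smooth density on $[a/8,a/2]$ that vanishes at the endpoints and has finite Fisher information $I_0$.

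One observation has Fisher information $1/\{q(1-q)\}\le16/a$ about $q$. Observations from earlier regimes are independent of the current parameter. By the van Trees inequality (Gill and Levit, 1995), any forecast made after $r$ observations of the current regime satisfies
$$\mathbb E(a\hat e_t-q)^2\ge\frac1{I_0+16r/a}.$$
Lemma 1 and (2) give $\mathbb E\,\mathcal E_t(\hat\theta_t)\ge c/(r+1)-CT^{-2}$. Summing over $1\le r<\lfloor n\rfloor$ and over regimes yields $R\ge cS\log n\ge c\delta S\log T$. ∎
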